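\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\ab}{{\alpha\beta}}

\title{Oscillation of the correlation of densities of states\\ at all system sizes in random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correlation of the densities of states at two energies a distance $\omega$ apart, for a complex Gaussian block band matrix of width $W$ with variance profile $(1-\D\Delta)^{-1}$, on a torus of side $L$ in any dimension $d$. The energies lie inside $(-\sqrt2,\sqrt2)$, $\omega$ is small but at least $W^{-c}$, and the densities are smoothed by a Lorentzian of width $\eta\in[W^{-d(1-\delta)},\omega]$. We determine the exponentially small finite-size correction with a relative error that vanishes as $L\to\infty$ at fixed $W$. It changes sign infinitely often, and its complex decay rate is exactly that of the diffusion propagator. For this model, this answers a question of Louis.
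\end{abstract}

\section{Introduction}

A particle in a disordered sample is commonly described by a Hermitian random matrix whose entries are small outside a band. We use the block version of this model, due to Wegner \cite{We}. A $d$-dimensional torus of side $L=nW$ is divided into cubes of side $W$. The cubes are labelled by $\T=(\Z/n\Z)^d$ and each carries $M=W^d$ states. Fix $\D>0$, let $\Delta$ be the Laplacian of $\Z^d$ and set
\[
J:=1-\D\Delta,\qquad S:=J^{-1}.
\]
The matrix $S$ is stochastic and decays exponentially. For $x\in\T$ and $v\in\Z^d$, let $A_{x,v}$ be independent $M\times M$ matrices whose entries are independent circularly symmetric complex Gaussians of variance $S_{0v}/(2M)$. The blocks
\[
H_{x,x+v}:=A_{x,v}+A_{x+v,-v}^*
\]
define a periodic operator on functions $\psi:\Z^d\to\mathbb C^M$. For $\theta\in\mathbb R^d$, let $H^\theta$ be its restriction to the functions with $\psi_{x+ne_k}=e^{i\theta_k}\psi_x$. This is an $L^d\times L^d$ band matrix threaded by Aharonov--Bohm fluxes $\theta_k$. The joint law of $H^\theta$ and $H^{\theta'}$ depends only on $\theta-\theta'$. For large $W$ the eigenvalue density approaches the semicircle law on $[-2,2]$.

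Let $E_1<E_2$, $\omega:=E_2-E_1$ and $E:=(E_1+E_2)/2$. The smoothed density of states and its rescaled correlation function are
\[
Y_\theta(E):=\frac1{\pi L^d}\Tr\frac{\eta}{(H^\theta-E)^2+\eta^2},\qquad
\Theta_n(\theta):=(LW)^d\,\langle Y_\theta(E_1)\,;Y_0(E_2)\rangle,
\]
where $\langle X;Y\rangle:=\mathbb E(XY)-\mathbb EX\,\mathbb EY$. Writing $G_{xy}(z)$ for the blocks of $(z-H^0)^{-1}$, we also consider the diffusion propagator
\[
T(x):=\lim_{n\to\infty}\frac1M\,\mathbb E\Tr G_{0x}(E_1+i\eta)\,G_{x0}(E_2-i\eta).
\]
We fix $0<E_*<\sqrt2$ and $0<\delta<1$, and assume
\begin{equation}\label{hyp}
|E_1|,|E_2|\le E_*,\qquad M^{-1+\delta}\le\eta\le\omega,\qquad M^{-c_0}\le\omega\le c_*,
\end{equation}
where $c_0,c_*>0$ are small constants depending on $d,\D,E_*,\delta$. There is no upper bound on $L$.

Let $q(z)$ be the solution of $q+1/q=z$ with $|q|>1$, and let $m:=1/q$. Define $\mu_0$ as the solution near $0$, with positive real part, of
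\[
2\D(\cosh\mu_0-1)=1-m(E_1+i\eta)\,m(E_2-i\eta).
\]
The identity $z-z'=(q(z)-q(z'))(1-m(z)m(z'))$ gives
\begin{equation}\label{mu0}
\mu_0^2=\frac{2\eta+i\omega}{\D\sqrt{4-E^2}}\,(1+O(\omega)),\qquad \re\mu_0\asymp\im\mu_0\asymp\sqrt\omega.
\end{equation}
The condition $n\sqrt\omega\ge1$ says that $\omega$ is at least the Thouless energy $W^2/L^2$.

The mesoscopic density correlations predicted by Altshuler and Shklovskii \cite{AS} were established for band matrices by Erd\H os and Knowles \cite{EK1,EK2}, for $\eta\gg M^{-1/3}$. Louis \cite{Lo} evaluated their leading term without replacing the momentum sum by an integral. In dimension $2$ she found a contribution proportional to
\begin{equation}\label{louis}
-b^{-3/4}e^{-\pi\sqrt{2b}}\sin\big(\pi\sqrt{2b}-\pi/8\big),\qquad b\asymp\omega L^2/W^2,
\end{equation}
which produces $O(\log(L/W))$ sign changes. She asked whether this oscillation occurs in other systems, and what it means physically. For $b\gg(\log W)^2$ the term \eqref{louis} is smaller than the error of the expansion from which it was extracted. That expansion therefore cannot decide whether the true correlation keeps oscillating. We prove that it does, in every dimension, and we identify the cause.

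\begin{theorem}\label{Th}
Let $d\ge1$ and assume \eqref{hyp}. There are numbers $\Theta_\infty\in\mathbb R$ and $\mu,\mathcal A,\mathcal B\in\mathbb C$, independent of $n$ and $\theta$, such that $\mu=\mu_0+O(M^{-\delta/4})$,
\[
\mathcal A=\frac{(\mu/2\pi)^{(d-1)/2}}{4\pi^2\D^2(4-E^2)\mu^2}\,(1+O(\omega)),\qquad
\mathcal B=\frac{(\mu/2\pi)^{(d-1)/2}}{2\D\mu}\,(1+O(\omega)),
\]
and the following hold.

\noindent (i) For all $n\ge\omega^{-1/2}$ and all $\theta$,
\[
\Theta_n(\theta)=\Theta_\infty+\re\Big\{\mathcal A\,n^{(3-d)/2}e^{-\mu n}\Big[\sum_{k=1}^d\cos\theta_k+O\Big(\frac1{n\sqrt\omega}\Big)\Big]\Big\}.
\]
(ii) For all integers $r\ge\omega^{-1/2}$, the limit $T(re_1)$ exists and
\[
T(re_1)=\mathcal B\,r^{(1-d)/2}e^{-\mu r}\Big[1+O\Big(\frac1{r\sqrt\omega}\Big)\Big].
\]
The implied constants depend only on $d,\D,E_*,\delta$.
\end{theorem}

The same number $\mu$ appears in both parts, and this gives the interpretation. By (ii), the propagator is a damped diffusion wave of wave number $\im\mu$. By (i), the oscillating part of the correlation is this wave after one turn around the torus. The two orientations of the turn collect the phases $e^{\pm i\theta_k}$. For $d=2$ and $\eta\ll\omega$, replacing $n\mu$ by its leading approximation $2\pi\sqrt{ib}$ gives back \eqref{louis}, with $\arg\mathcal A\approx-3\pi/8$.

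The oscillation thus never stops, although $\Theta_\infty$ can hide it. Comparing periodic and antiperiodic boundary conditions removes $\Theta_\infty$ exactly. Corollary~\ref{alt} shows that the resulting correlation function changes sign infinitely often as $L$ grows, and at least of order $\sqrt\omega\,L/W$ times as $\omega$ varies.

At the level of the diffusion approximation, the link between flux harmonics and winding paths is standard in physics \cite{AIS}. Theorem~\ref{Th} concerns the matrix model itself, and is an analogue of L\"uscher's finite-size formulas in field theory \cite{Lu}. Recent work on quantum diffusion \cite{YY,DYYY,ER,LY} reaches much smaller energy scales. It requires $W$ to grow with $L$, however, and its errors exceed the exponentially small main term at large distances; see for instance \cite[Theorem 1.6]{LY}. Supersymmetric methods have treated the density of states in infinite volume \cite{DPS,DL}, and two-point functions for finitely many blocks or in dimension one \cite{Sh,SS}. We know of no earlier relative asymptotics of the kind (i) or (ii) inside the spectrum.

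The proof starts from Efetov's integral \cite{Ef}, on a modification of the contour of Sch\"afer and Wegner \cite{SW}. We expand it into a convergent sum of diagrams whose long lines are the true complex propagators. Hence they decay at the rate $\sqrt\omega$, rather than the rate $\sqrt\eta$ of absolute values. We then cut the diagrams along hyperplanes crossed by a single line, an idea from the theory of one-particle irreducibility and Ornstein--Zernike decay \cite{Sp,PL,CIV}.

Our theorem does not contain that of \cite{Lo}, which allows more general entries and profiles, rapidly decaying test functions, and smaller $\omega$. The restriction $E_*<\sqrt2$, which also occurs in \cite{Sh}, comes from the contour. It would be interesting to remove it, and to reach $\eta=0$.

\section{Calculation of the finite-size correction}

Constants $c,C,c_1,c_2,c_3$ depend only on $d,\D,E_*,\delta$, and $c_*$ is small in terms of them. We write $\varepsilon$ for any bound of the form $\omega^{-C}M^{-\delta/2}$. The exponent $C$ increases finitely many times, and $c_0$ is chosen last, so that always $\varepsilon\le M^{-\delta/4}\le\omega^3$. We use the maximum norm on lattices and the Hilbert--Schmidt norm $|\cdot|$ on small matrices.

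Let $z_1=E_1+i\eta$ and $z_2=E_2\mp i\eta$. We call these the cases $(-)$ and $(+)$. Put $z_3=z_1+j_1$, $z_4=z_2+j_2$, $\partial_\alpha=\partial/\partial z_\alpha$, and
\[
Z:=\mathbb E\,\frac{\det(z_3-H^\theta)\det(z_4-H^0)}{\det(z_1-H^\theta)\det(z_2-H^0)},\qquad
\mathcal K_n^\mp(\theta):=n^{-d}\,\partial_3\partial_4\log Z\big|_{j=0}.
\]
The mixed derivative is the covariance of the two resolvent traces. Therefore
\begin{equation}\label{ThetaK}
\Theta_n(\theta)=\frac1{2\pi^2}\re\big(\mathcal K_n^-(\theta)-\mathcal K_n^+(\theta)\big).
\end{equation}

Consider supermatrices $Q=\left(\begin{smallmatrix}Q^B&\rho\\ \tau&Q^F\end{smallmatrix}\right)$ with $2\times2$ blocks, the entries of $\rho,\tau$ being Grassmann variables. Recall that $\Str Q=\Tr Q^B-\Tr Q^F$ and $\Sdet Q=\det Q^B/\det(Q^F-\tau(Q^B)^{-1}\rho)$. With $z=\diag(z_1,\dots,z_4)$, set
\[
U(Q):=\tfrac12\Str(Q-z)^2+\log\Sdet Q.
\]
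We have
\begin{equation}\label{susy}
Z=\int\prod_{x\in\T}{\rm d}Q_x\,\exp\Big(-M\sum_{x\in\T}\Big[U(Q_x)+\frac\D4\sum_{y\sim x}\Str(Q_x-Q_y)^2\Big]\Big).
\end{equation}
Here $Q_{x+ne_k}=g_kQ_xg_k^{-1}$ with $g_k=\diag(e^{i\theta_k},1,e^{i\theta_k},1)$, and ${\rm d}Q$ is a flat measure independent of $z$ and $\theta$. The contour is described next, and \eqref{susy} is proved in the appendix.

We call a pair of indices $\ab$ a \emph{channel}. We put $s_\ab=1$ if $Q^\ab$ is a commuting entry, and $s_\ab=-1$ otherwise. With $q_\alpha=q(z_\alpha)$ and $m_\alpha=1/q_\alpha$, the matrix $Q_*=\diag(q_\alpha)$ is a critical point of $U$:
\begin{equation}\label{hess}
U(Q_*+K)-U(Q_*)=\tfrac12\Str\big(K^2-Q_*^{-1}KQ_*^{-1}K\big)+O(K^3).
\end{equation}
In this quadratic form, $K^\ab K^{\beta\alpha}$ is multiplied by $\pm\frac12(1-m_\alpha m_\beta)$.

\subsection{The contour}

The contour is parametrised by a pair $X=(X^B,X^F)$ of Hermitian matrices:
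\[
Q^F=Q_*^F+iX^F,\qquad Q^B=\Xi+i\Phi(\Xi),\qquad
\Xi=\begin{pmatrix}a_1&v\\ \bar v&a_2\end{pmatrix}:=\re Q_*^B+X^B.
\]
In the case $(+)$ we take the constant $\Phi=\im Q_*^B$.

In the case $(-)$, fix $E'\in(E_*,\sqrt2)$. Since $q(2\cos\alpha+i0)=e^{i\alpha}$, for small $\eta$ the arc $\{q(t+i\eta):|t|\le E'\}$ is the graph of a smooth function $h$ with $|h'|\le1$ and $1/\sqrt2\le h\le2$. Extend $h$ continuously to $\mathbb R$ by constants. The argument of $a+ih(a)$ decreases with $a$; on the arc this follows from $q'/q=(q-1/q)^{-1}$. Put
\[
h_l=h(a_l),\quad \lambda=\frac{h_1+h_2}2,\quad r=\sqrt{\lambda^2+|v|^2}-\lambda,\quad \Phi(\Xi)=\diag(h_1+r,-h_2-r).
\]
In both cases $X=0$ gives $Q_*$, and the contour is invariant under conjugation by diagonal unitary matrices.

\begin{proposition}\label{contour}
Let $|j_1|,|j_2|\le\eta/2$ and $\rho=\tau=0$. Write $\re\big(U(Q(X))-U(Q_*)\big)=V(X)=V^B(X^B)+V^F(X^F)$. Then
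\begin{enumerate}
\item[(a)] $\re\Str(Q(X)-Q(X'))^2\ge0$ for all $X,X'$;
\item[(b)] $V^B,V^F\ge0$ and $V(X)\ge c\eta\min(|X|,|X|^2)$;
\item[(c)] $V(X)\ge c\omega^2|X|^2$ for $|X|\le c\omega^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) It suffices to show that $\Phi$ is $1$-Lipschitz. In the case $(-)$, its entries are $t\pm\sqrt{\lambda^2+|v|^2}$ with $t=(h_1-h_2)/2$. Hence
\[
|\Phi-\Phi'|^2\le2(t-t')^2+2(\lambda-\lambda')^2+2|v-v'|^2=\sum_l(h_l-h_l')^2+2|v-v'|^2\le|\Xi-\Xi'|^2.
\]

(b) With $K=i\diag(m_3,m_4)X^F$ we have $V^F=\frac12|X^F|^2-\log|\det(1+K)e^{-\Tr K}|$. The logarithm is at most $\frac12|K|^2$, because $|\det(1+K)|^2\le\exp\Tr(K+K^*+K^*K)$. Since $1-|m_\alpha|^2=\im z_\alpha/\im q_\alpha\ge c\eta$, we get $V^F\ge c\eta|X^F|^2$.

Consider $V^B$ in the case $(-)$. Put $p_1=a_1+ih_1$ and $p_2=a_2-ih_2$. From $|v|^2=r^2+2\lambda r$ we obtain
\begin{equation}\label{BB}
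\re\Tr(Q^B-z^B)^2=\re\sum_{l=1}^2(p_l-z_l)^2+4\eta r,\qquad \det Q^B=p_1p_2+ir(a_2-a_1).
\end{equation}
By the monotonicity of the argument, $\im(p_1p_2)$ has the sign of $a_2-a_1$. Thus $|\det Q^B|\ge|p_1p_2|$, and
\[
V^B\ge2\eta r+\sum_l\big(V_l(a_l)-V_l(\re q_l)\big),\qquad
V_l(a):=\re\big[\tfrac12(p-E_l-i\eta)^2+\log p\big]_{p=a+ih(a)}.
\]
Let $e(a)=\re(p+1/p)$. Then $V_l'=e-E_l$: on the arc because $\im(p+1/p)=\eta$, and elsewhere because $h'=0$. On the arc $e'=2+O(\eta)$, and elsewhere $e'\ge1-1/(8h^2)\ge3/4$. As $e(\re q_l)=E_l$, it follows that
\begin{equation}\label{VB}
V^B\ge\tfrac38\sum_l(a_l-\re q_l)^2+2\eta r,\qquad r\ge c\min(|v|,|v|^2).
\end{equation}

In the case $(+)$, suppose first that $z_1=z_2$. Then $V^B$ is the trace of a scalar function of $\Xi$ whose second derivative is at least $1-1/(8(\im q_1)^2)\ge3/4$. So its Hessian is at least $3/4$. Since $(Q^B)^{-1}$ is bounded, moving $z_2$ by $\omega$ changes the Hessian by $O(\omega)$, uniformly in $\Xi$. The gradient vanishes at $X^B=0$, so $V^B\ge|X^B|^2/4$.

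(c) By \eqref{hess}, the Hessian at $0$ splits into channels. The diagonal entries of $X^B$ have just been treated. For the other entries the coefficient is
\begin{equation}\label{gap}
\re(1-m_\alpha m_\beta)\ge\tfrac12|1-m_\alpha m_\beta|^2\ge c\omega^2.
\end{equation}
Here we used $|m_\alpha m_\beta|\le1$, the identity preceding \eqref{mu0} when $z_\alpha,z_\beta$ are in opposite half-planes, and $|1-m_\alpha m_\beta|\ge c$ otherwise. The third derivatives of $V$ are bounded near $0$, which gives (c).
\end{proof}

The factor $\eta$ in (b) is too small for our expansion. We remove it by a change of coordinates. Put
\[
X=M^{-1/2}\xi\,(1+M^{-\delta/2}|\xi|^2)^{K_0},\qquad K_0=\lceil2/\delta\rceil+1,\qquad \xi\in\mathbb R^8.
\]
Then, for all $\xi$,
\begin{equation}\label{stretch}
MV(X)\ge c\omega^2|\xi|^2.
\end{equation}
Indeed, for $|X|\le c\omega^2$ this is (c). For $|X|\ge c\omega^2$, (b) gives $MV\ge c\omega^2M^\delta|X|$, and we claim that $M^\delta|X|\ge|\xi|^2$. If $|\xi|^2\le M^{3\delta/4}$, this holds because $|X|\ge M^{-\delta/4}$. Otherwise $|X|\ge M^{-1/2-\delta/2+(K_0-1)\delta/4}|\xi|^2\ge M^{-\delta/2}|\xi|^2$.

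Let $\phi$ be the supermatrix with commuting entries $\xi$ and odd entries $\sqrt M\rho,\sqrt M\tau$. Let $\mathcal J(\xi)$ be the Jacobian of the parametrisation, divided by its value at $0$, and put
\[
F_x:=\mathcal J(\xi_x)\exp\Big(-M\Big[U(Q_x)-U(Q_*)+\frac\D4\sum_{y\sim x}\Str(Q_x-Q_y)^2\Big]\Big).
\]
This factor depends on the fields in the cell $\bar x$ formed by $x$ and its $2d$ neighbours. Let $F_x^0$ be the exponential of the part of the exponent that is quadratic in $\phi$. At $j=0$ and $\rho=\tau=0$, write $|F_x^0|=e^{-I_x(\xi)}$. Let $f_x$ be the Taylor polynomial of $F_x/F_x^0-1$ at $j=0$, of degree one in each of $j_1,j_2$. The norm $\|\cdot\|$ of an element of the Grassmann algebra is the sum of the moduli of its coefficients.

\begin{proposition}\label{vertex}
There is $c_1>0$ such that $I_x(\xi)\ge2c_1\omega^2|\xi_x|^2$ and, for $|j|\le1$,
\begin{equation}\label{fbound}
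\|f_x\|\le CM^{-\delta/2}(1+|\xi|_{\bar x})^C\exp\big(I_x(\xi)-2c_1\omega^2|\xi_x|^2\big),\qquad |\xi|_{\bar x}:=\max_{y\in\bar x}|\xi_y|.
\end{equation}
\end{proposition}

\begin{proof}
The bound on $I_x$ follows from (a) and (c). Suppose that $|\xi|_{\bar x}\le M^{\delta/8}$. Continue $q_3,q_4$ analytically to $|j|\le c$. Taylor's formula gives $\|F_x/F_x^0-1\|\le CM^{-\delta/2}(1+|\xi|_{\bar x})^4$ there, and Cauchy's estimate gives \eqref{fbound}.

For general $\xi$ and $|j_1|,|j_2|\le\eta/2$, write $\det(Q^F-\tau(Q^B)^{-1}\rho)=\det Q^F+\mathfrak n/M$. Then $\mathfrak n^5=0$, and $\|\mathfrak n\|\le C(1+|X|)^2$ because $|\det Q^B|\ge c$. Expanding the $M$-th power and using (a), (b) and \eqref{stretch}, we find
\[
\|F_x\|\le C(1+|\xi_x|)^Ce^{-MV^B-(M-4)V^F}\le C(1+|\xi_x|)^Ce^{-2c_1\omega^2|\xi_x|^2}.
\]
The required $j$-derivatives of $F_x$ cost at most $C\eta^{-2}\le CM^2$. Those of $1/F_x^0$ at $j=0$ are bounded by a polynomial times $e^{I_x}$. When $|\xi|_{\bar x}\ge M^{\delta/8}$, we have $M^2\le M^{-\delta/2}|\xi|_{\bar x}^C$, and \eqref{fbound} follows.
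\end{proof}

\subsection{Expansion in long lines}

From now on $|j|\le\omega^{10}$, with $q_3,q_4$ continued analytically. Let $\mathbf E$ be the normalised Gaussian integral with weight $\prod_xF_x^0$. By \eqref{hess}, it correlates $\phi^\ab$ only with $\phi^{\beta\alpha}$, and the covariance is a constant multiple of $(J-m_\alpha m_\beta)^{-1}$. The field $\phi^\ab$ is quasi-periodic with a flux $\theta^\ab\in\{0,\pm\theta\}$.

Let $C_\ab(v)$ be the kernel of $(J-m_\alpha m_\beta)^{-1}$ on $\Z^d$. Its Fourier transform in the last $d-1$ variables is $\mathsf c\,\zeta^{|v_1|}$, where
\begin{equation}\label{free}
\begin{gathered}
\zeta=e^{-\mu^0_\ab(p)},\qquad \mathsf c=\frac1{2\D\sinh\mu_\ab^0(p)},\\
2\cosh\mu_\ab^0(p)-2=\frac{1-m_\alpha m_\beta}\D+\sum_l(2-2\cos p_l),\qquad \re\mu^0_\ab>0.
\end{gathered}
\end{equation}
In the case $(-)$, the channels in $\mathcal S=\{12,34,14,32\}$ and their reverses are called \emph{soft}. In the case $(+)$ no channel is soft, and $\mathcal S=\emptyset$. Let $\nu:=\re\mu_0\asymp\sqrt\omega$.

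If $y=2\cosh\mu-2$, then $4\cosh\re\mu=|y|+|y+4|$. In \eqref{free} we have $\re y\ge0$ for real $p$, by \eqref{gap} at $j=0$. Hence soft channels satisfy
\begin{equation}\label{descent}
\mu^0_\ab(0)=\mu_0(1+O(\omega^9)),\qquad \re\mu_\ab^0(p)\ge\re\mu^0_\ab(0)+c\min(|p|^2/\nu,|p|)
\end{equation}
for $p\in[-\pi,\pi]^{d-1}$, while $\re\mu_\ab^0(p)\ge c$ for the other channels.

A \emph{line} $\ell$ is an unordered pair $\{(x,\ab),(y,\beta\alpha)\}$ with $x,y\in\Z^d$, taken modulo simultaneous translation by periods. Its length $|\ell|$ is $|x-y|$ if its channel is soft, and $2|x-y|$ otherwise. Thus
\begin{equation}\label{decay}
|C_\ab(x-y)|\le C\omega^{-1/2}e^{-0.95\nu|\ell|}.
\end{equation}
Let $R=\lceil K_1\nu^{-1}|\log\omega|\rceil$, with a large constant $K_1$. A line is \emph{long} if $|x-y|>R$. Let $\mathbf E_{\rm sh}$ be the Gaussian integral whose covariance keeps only the part $|v|\le R$ of each $C_\ab(v)$. The Wick contraction along a long line is the operator
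\[
D_\ell=\kappa_\ab\,C_\ab(x-y)\,\partial_x^\ab\partial_y^{\beta\alpha},\qquad |\kappa_\ab|\le1,\quad \kappa_{\beta\alpha}=s_\ab\kappa_\ab,
\]
where the constants $\kappa_\ab$ record signs and the slope of the contour.

A \emph{diagram} $\gamma$ consists of a finite set $Y$ of sites, called vertices, and of long lines with both ends in $\bar Y=\bigcup_{x\in Y}\bar x$, taken with multiplicities $N_\ell$. Its weight and size are
\[
w(\gamma)=\prod_\ell\frac{D_\ell^{N_\ell}}{N_\ell!}\,\mathbf E_{\rm sh}\prod_{x\in Y}f_x(\phi+\chi)\Big|_{\chi=0},\qquad
|\gamma|=4R|Y|+\sum_\ell N_\ell|\ell|.
\]
The derivatives act on $\chi$, and hence on the Gaussian density. No smoothness of $f_x$ is needed.

Link two vertices if they are within distance $R+2$, or if a line of $\gamma$ joins their cells. A \emph{polymer} is a nonempty connected diagram. Two polymers are compatible if their vertex sets are more than $R+2$ apart. The weight of a diagram is the product of the weights of its components.

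A \emph{cluster} $\X=(\gamma_1,\dots,\gamma_r)$ is a sequence of polymers whose incompatibility graph is connected. We put $|\X|=\sum_i|\gamma_i|$ and
\[
w(\X)=\frac{\varphi(\X)}{r!}\prod_iw(\gamma_i),\qquad \varphi(\X)=\sum_g(-1)^{\#\text{edges of }g},
\]
where $g$ runs over the connected spanning subgraphs of the incompatibility graph. In a \emph{rooted} cluster, $\gamma_1$ is distinguished and $r!$ is replaced by $(r-1)!$.

We use the theorem of Koteck\'y and Preiss \cite{KP} in the form of \cite[Theorems 1 and 2]{Ue}. Suppose that $a\ge0$, that $\sum|w|e^a<\infty$, and that for every $\gamma$
\[
\sum_{\gamma'\text{ incompatible with }\gamma}|w(\gamma')|e^{a(\gamma')}\le a(\gamma).
\]
Then the partition function of compatible families is $\exp\sum_\X w(\X)$. The rooted clusters with root $\gamma$ have total absolute weight at most $|w(\gamma)|e^{a(\gamma)}$. Their sum is the weight of the families containing $\gamma$, divided by the partition function.

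All these definitions make sense on $\T_k=(\Z/n\Z)^k\times\Z^{d-k}$, $0\le k\le d$. We write $\X\ni x$ if $x$ is a vertex of $\X$.

\begin{proposition}\label{expansion}
On each $\T_k$, the weights are analytic in $j$ and
\begin{equation}\label{KP}
\sum_{\X\ni x}|w(\X)|e^{0.8\nu|\X|}\le\varepsilon.
\end{equation}
On $\T$ we have $\mathbf E\prod_x(1+f_x)=\exp\sum_\X w(\X)$. The bound \eqref{KP} also holds for rooted clusters whose root contains $x$ and carries up to two extra derivatives, summed over their positions. If up to two vertices of the root satisfy \eqref{fbound} only without the factor $M^{-\delta/2}$, it holds with $\omega^{-C}$ in place of $\varepsilon$, and the terms with any further vertex still contribute at most $\varepsilon$.
\end{proposition}

\begin{proof}
Let $\frac12\xi^T\mathsf A\xi$ be the commuting part of the quadratic form at $j=0$. Then $\mathsf A$ is bounded and complex symmetric, and $\frac12\xi^T(\re\mathsf A)\xi=\sum_xI_x(\xi)$. The marginal on $\bar Y$ has as its matrix the Schur complement $\mathsf A_Y$, whose norm is at most $C\omega^{-2}$. For real $\xi$ on $\bar Y$, let $\tilde\xi$ be its extension with $\mathsf A\tilde\xi=0$ off $\bar Y$. Then $\xi^T\mathsf A_Y\xi=\tilde\xi^*\mathsf A\tilde\xi$, so
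\[
\tfrac12\re\xi^T\mathsf A_Y\xi\ge\sum_xI_x(\re\tilde\xi)\ge\sum_{x\in Y}I_x(\xi)+2c_1\omega^2\sum_{x\in\bar Y\setminus Y}|\xi_x|^2.
\]
Now switch on $j$, and multiply all long lines by a complex number $t$ with $|t|\le2$. For large $K_1$ this changes the covariance by $O(\omega^8)$ in operator norm, and hence $\mathsf A_Y$ by $O(\omega^4)$. By \eqref{fbound}, the Gaussian factor times $\prod_{x\in Y}\|f_x\|$ is therefore at most
\[
(CM^{-\delta/2})^{|Y|}\prod_{x\in\bar Y}(1+|\xi_x|)^Ce^{-c_1\omega^2|\xi_x|^2}.
\]
The normalising determinant is at most $\omega^{-C|Y|}$. So is the expectation of a Grassmann monomial, which is a minor of a matrix of norm $O(\omega^{-1})$. A complex shift $\chi$ of the density costs at most $\exp(\frac12c_1\omega^2|\xi|^2+\omega^{-C}|\chi|^2)$.

The expectation is thus analytic in $j,t,\chi$. It solves the heat equation $\partial_t=\sum_\ell D_\ell$, so its Taylor series in $t$ expresses $\mathbf E\prod_{x\in Y}f_x$ as the sum of the diagrams on $Y$. By Cauchy's estimate, a $\chi$-derivative of order $d_x$ at each site $x$ is bounded by
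\begin{equation}\label{cauchy}
\varepsilon^{|Y|}\prod_{x\in\bar Y}\omega^{-Cd_x}\sqrt{d_x!},
\end{equation}
with $C$ independent of $K_1$.

Put $c_\ell=\omega^{-2C}|C_\ab(x-y)|e^{0.9\nu|\ell|}$. By \eqref{decay}, we can fix $K_1$ so that the sum of $c_\ell$ over all ends of long lines at any site is at most $1/10$. Let $u_x\ge0$ be independent, with $u_x^2/2$ standard exponential. Then $\mathbb Eu_x^s=2^{s/2}\Gamma(1+s/2)\ge\sqrt{s!}$, and therefore
\[
\sum_{(N_\ell)}\prod_x\sqrt{d_x!}\prod_\ell\frac{c_\ell^{N_\ell}}{N_\ell!}\le\mathbb E\exp\sum_\ell c_\ell u_xu_y\le\prod_{x\in\bar Y}\mathbb Ee^{u_x^2/10}\le C^{|Y|}.
\]
Since $e^{4\nu R}\le\omega^{-C}$, the sum of $|w(\gamma)|e^{0.9\nu|\gamma|+|Y|}$ over diagrams on $Y$ is at most $\varepsilon^{|Y|}$.

The vertex set of a polymer has a spanning tree of length at most $|\gamma|$. So its points can be ordered along a path from $x$ of length at most $2|\gamma|$. Consequently
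\[
\sum_{\gamma\ni x}|w(\gamma)|e^{0.8\nu|\gamma|+|Y|}\le\sum_{s\ge1}\varepsilon^s\Big(\sum_{v\in\Z^d}e^{-0.05\nu|v|}\Big)^{s-1}\le\varepsilon.
\]
As $(2R+5)^d\varepsilon\le1$, the cited theorem applies to the weights $we^{0.8\nu|\gamma|}$ with $a=|Y|$. On infinite lattices we apply it to finite families of polymers and pass to the limit. Two extra derivatives cost at most $\omega^{-C}|Y|^2\prod_x2^{d_x}$ in \eqref{cauchy}, which is absorbed in the constants. Each exceptional vertex just lacks its factor $M^{-\delta/2}$.
\end{proof}

Let $\#\X$ be the number of distinct vertices of $\X$. On $\T_k$ define
\[
\cP_k:=\cP_k^0+\sum_{\X\ni0}\frac{w(\X)}{\#\X},\qquad
\cP_k^0:=-\frac12\sum_{\alpha,\beta}s_\ab\Av\log\big(\widehat J(p)-m_\alpha m_\beta\big).
\]
Here $\Av$ averages over the momenta allowed in the channel. These form a shifted grid of spacing $2\pi/n$ in each periodic direction, and fill $[-\pi,\pi]$ in each infinite one. By \eqref{susy}, up to multiples of $j_1^2$ and $j_2^2$,
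\begin{equation}\label{ZP}
Z=\pm\exp\big(n^d(\cP_d-MU(Q_*))\big),
\end{equation}
with a sign that is independent of $\theta$ and $j$ by continuity. Since $U(Q_*)$ is a sum of functions of the individual $z_\alpha$,
\begin{equation}\label{KPd}
\mathcal K_n^\mp(\theta)=\partial_3\partial_4\cP_d\big|_{j=0}.
\end{equation}

\subsection{Winding around the torus}

We compare $\cP_k$ with $\cP_{k-1}$, always for $n\sqrt\omega\ge1$. Call the $k$-th direction horizontal, and let $p$ denote the remaining $d-1$ momenta. Summing over the horizontal momentum gives
\begin{equation}\label{gausswind}
\cP_k^0-\cP_{k-1}^0=\frac1n\sum_{\alpha,\beta}s_\ab\sum_{N\ge1}\frac{\cos(N\theta_k^\ab)}N\Av e^{-Nn\mu_\ab^0(p)}.
\end{equation}
For a small constant $c_2$, let $\mathcal R_k$ be the sum \eqref{gausswind} without the terms in which the channel is soft, $N=1$ and $|p|\le c_2\nu$.

\begin{proposition}\label{wind}
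For $\ab\in\mathcal S$ there is a function $\mu_\ab(p)=\mu^0_\ab(p)+O(\varepsilon)$, independent of $n,\theta,k$. It is analytic in $j$ and in complex $|p|\le c\nu$, and invariant under signed permutations of the coordinates of $p$. For each small $c_2$ there is $c_3>0$ such that
\[
\cP_k-\cP_{k-1}=\frac{2\cos\theta_k}n\sum_{\ab\in\mathcal S}s_\ab\Av\big[\mathbf 1(|p|\le c_2\nu)e^{-n\mu_\ab(p)}\big]+\mathcal R_k+O\big(\varepsilon e^{-(1+c_3)\nu n}\big).
\]
\end{proposition}

\begin{proof}
\emph{Cuts.} A cut is a hyperplane with half-integer horizontal coordinate. It is \emph{clear} for $\X$ if every vertex is at distance greater than $R$ from it. A clear cut is \emph{empty} if no line crosses it, and \emph{simple} if it is crossed exactly once, by a soft line. Each vertex prevents at most $2R$ cuts from being clear. The definition of the size therefore gives
\begin{equation}\label{count}
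\#\{\text{cuts that are neither empty nor simple}\}\le|\X|/2.
\end{equation}

Neither the covariance of $\mathbf E_{\rm sh}$ nor an incompatibility reaches across a clear cut. Moreover, $f_x$ and $\mathbf E_{\rm sh}$ are invariant under conjugation of $\phi$ by diagonal unitary matrices. Give $\phi^\ab$ the charge $e_\alpha-e_\beta\in\Z^4$. A factor of the weight then vanishes unless the derivatives acting on it have total charge zero. Hence, if $w(\X)\ne0$, each polymer carries the same net charge through every clear cut. A soft line has nonzero charge. So $\X$ cannot have both an empty and a simple cut, and all its simple cuts are crossed by the same polymer, in the same channel.

On $\T_{k-1}$, distant cuts are empty, so there are no simple cuts. By connectedness the nonempty cuts are consecutive. Opening $\T_k$ along an empty cut identifies its clusters that have an empty cut with the clusters on $\T_{k-1}$ that have fewer than $n$ nonempty cuts, modulo translation by $n$. Their weights agree, so they cancel in $\cP_k-\cP_{k-1}$. All other clusters without a simple cut have size at least $2n$, by \eqref{count}. They contribute $O(\varepsilon e^{-1.6\nu n})$, by \eqref{KP}. This finishes the case $(+)$.

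\emph{Pieces.} Take a cluster on $\T_k$ with nonzero weight and a simple cut. Let $\gamma_1$ be the polymer crossing its simple cuts, in the channel $\ab$. These cuts divide $\T_k$ into slabs, and every other polymer lies within one slab. A slab without vertices has width one. In any other slab, each component of $\gamma_1$ must meet the incoming or the outgoing line, by connectedness. It must then meet both, by conservation of charge. So there is exactly one component.

We call the content of such a slab a \emph{piece} $\pi$. It is a rooted cluster on $\T_{k-1}$ lying between two clear cuts a distance $u$ apart. Its root has an entry $x$, at distance $r_-$ from the left cut, and an exit $y$, at distance $r_+$ from the right cut. When the two external lines are drawn, no interior cut is simple or empty. As in \eqref{count},
\begin{equation}\label{width}
2(u-1)\le|\pi|+r_-+r_+.
\end{equation}
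Conversely, any cyclic arrangement of pieces and vertex-free unit slabs, of total width $n$ and with at least one piece, arises in this way. The connecting lines are automatically long.

Let $w(\pi)$ be the weight of the rooted cluster with $\kappa_\ab\partial_x^{\beta\alpha}\partial_y^\ab$ inserted in the root. The expectation $\mathbf E_{\rm sh}$ factorises over the slabs. So does $\varphi$, since in the incompatibility graph different slabs share only the vertex $\gamma_1$. The factorials account for distributing the labels of the other polymers among the slabs. Regrouping the derivatives of the connecting lines by pieces moves one derivative past an odd number of others, and gives the sign $s_\ab$. Closing the ring gives a phase $e^{\pm i\theta_k}$, with opposite signs for $\ab$ and $\beta\alpha$.

Take the Fourier transform in the transverse directions. By \eqref{free}, a connecting line gives $\mathsf c$ times $\zeta$ to the power of its horizontal length. Define
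\[
B(t,p):=\zeta t+\sum_\pi w(\pi)\,\mathsf c\,\zeta^{r_-+r_+}e^{ip\cdot(y-x)_\perp}\,t^{u},
\]
where pieces are taken modulo translations. The clusters under consideration contribute
\begin{equation}\label{ring}
\frac{s_\ab\,e^{\pm i\theta_k}}n\Av\,[t^n]\Big(\frac{t\,\partial_tB}{1-B}-\frac{\zeta t}{1-\zeta t}\Big),
\end{equation}
where $[t^n]$ extracts a Taylor coefficient. Indeed, $t\partial_tB$ describes the slab containing the horizontal coordinate $0$, together with the position of $0$ in it, and $(1-B)^{-1}$ describes the other slabs. The subtracted term is the arrangement without pieces. When summed over $\ab$ and $\beta\alpha$, it is exactly compensated by the term $N=1$ of \eqref{gausswind}.

\emph{The pole.} Since $|\zeta|\le e^{-0.9\nu}$, Proposition~\ref{expansion} and \eqref{width} give
\begin{equation}\label{Bsmall}
|B(t,p)-\zeta t|\le C|\mathsf c|\sum_\pi|w(\pi)|e^{0.75\nu|\pi|}\le\varepsilon,\qquad |t|\le e^{1.5\nu}.
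\end{equation}
Let $B_\infty$ be the same function built from pieces on $\Z^d$. Pieces of size less than $n$ have an empty cut in each transverse direction, so they are the same on both lattices. Using the spare factor $e^{0.05\nu|\pi|}$ in \eqref{KP}, we get $B-B_\infty=O(\varepsilon e^{-0.05\nu n})$. Since $|y-x|\le|\pi|$, the same spare factor shows that $B_\infty$ is analytic, and within $\varepsilon$ of $\zeta t$, for complex $|p|\le c\nu$.

For such $p$ we have $|1-\zeta t|\ge c\nu$ on the circle $|t|=e^{1.4\nu}$. By Rouch\'e's theorem, $1-B_\infty$ has exactly one zero inside it. Call it $e^{\mu_\ab(p)}$. It is analytic, and $\mu_\ab=\mu_\ab^0+O(\varepsilon)$ by \eqref{Bsmall}. Our construction respects the symmetries of $\Z^d$. This gives the invariance in $p$ and, by horizontal reflection, $\mu_{\beta\alpha}=\mu_\ab$.

For real $|p|\le c_2\nu$, the corresponding zero of $1-B$ is within $O(\varepsilon e^{-0.05\nu n})$ of $e^{\mu_\ab(p)}$, and $\re\mu_\ab(p)\ge0.99\nu$. The function in \eqref{ring} is $O(\varepsilon)$ on the circle. By the residue theorem, its $n$-th coefficient is
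\[
e^{-n\mu_\ab(p)}-\zeta^n+O(\varepsilon e^{-1.01\nu n}).
\]
For real $|p|>c_2\nu$, \eqref{descent} gives $\re\mu^0_\ab(p)\ge(1+2c_3)\nu$, where we take $c_3\le0.01$. There is then no pole in $|t|\le e^{(1+c_3)\nu}$, and the coefficient is $O(\varepsilon e^{-(1+c_3)\nu n})$. Adding \eqref{gausswind} and \eqref{ring} proves the proposition.
\end{proof}

At $j=0$, the symmetry of $\mu_\ab$ and Cauchy's estimate give
\[
\mu_\ab(p)=\mu_\ab(0)+\frac{p\cdot p}{2\sigma_\ab}+O(|p|^4/\nu^3),\qquad \sigma_\ab=\sinh\mu_0+O(\varepsilon).
\]
In particular $\re\sigma_\ab\asymp\nu$ and $\re(1/\sigma_\ab)\asymp1/\nu$. We fix $c_2$ so small that, for real $|p|\le c_2\nu$, the quartic term is at most half the real part of the quadratic one. If $d=1$ there is no $p$, and $\sigma_\ab$ plays no role.

\begin{proposition}\label{laplace}
Let $g$ be even, analytic and bounded by $1$ on $|p|\le c\nu$. Then, at $j=0$,
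\[
\Av\big[\mathbf 1(|p|\le c_2\nu)\,g(p)e^{-n\mu_\ab(p)}\big]=\Big(\frac{\sigma_\ab}{2\pi n}\Big)^{(d-1)/2}e^{-n\mu_\ab(0)}\Big[g(0)+O\Big(\frac1{n\nu}\Big)\Big].
\]
\end{proposition}

\begin{proof}
After removing $e^{-n\mu_\ab(0)}$, the integrand, including its indicator, differs from $g(0)e^{-np\cdot p/2\sigma}$ by at most
\[
C\big(|p|^2/\nu^2+n|p|^4/\nu^3\big)e^{-cn|p|^2/\nu}
\]
on all of $\mathbb R^{d-1}$. The grid spacing is at most $C\sqrt{\nu/n}$, so this gives the stated error. In an infinite direction the Gaussian gives $(\sigma/2\pi n)^{1/2}$. In a periodic direction, Poisson summation multiplies this by $1+O(e^{-cn\nu})$.
\end{proof}

So far there are four decay rates, one for each channel of $\mathcal S$. They coincide because the mean density of states does not depend on the flux.

\begin{proposition}\label{equal}
At $j=0$, the four numbers $\mu_\ab(0)$, $\ab\in\mathcal S$, have a common value $\mu$.
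\end{proposition}

\begin{proof}
At $j=0$ we have $Z=1$, while $\partial_3Z$ and $\partial_4Z$ are mean resolvent traces. None of them depends on $\theta$. By \eqref{ZP} and continuity, neither do $\cP_d$, $\partial_3\cP_d$ and $\partial_4\cP_d$.

Sum Proposition~\ref{wind} over $k$, and subtract the results for $\theta=0$ and $\theta=(\pi,\dots,\pi)$. Let $n\to\infty$ with everything else fixed. The terms $\mathcal R_k$, the errors, and their $j$-derivatives are $O(\omega^{-C}e^{-(1+c_3)\nu n})$. So Proposition~\ref{laplace} gives
\[
\sum_{\ab\in\mathcal S}s_\ab\,g_\ab\,\sigma_\ab^{(d-1)/2}e^{-n\mu_\ab(0)}=o\big(\max_{\mathcal S}|e^{-n\mu_\ab(0)}|\big)
\]
for each of the three choices $g_\ab=1$, $\partial_3\mu_\ab(0)$, $\partial_4\mu_\ab(0)$.

Let $\mu$ be one of the four rates with the smallest real part, and put $x_\ab=\mathbf 1(\mu_\ab(0)=\mu)$. Multiplying by $e^{n\mu}$ and taking Ces\`aro means in $n$ yields $\sum s_\ab x_\ab g_\ab\sigma_\ab^{(d-1)/2}=0$. Up to $O(\varepsilon)$, all $\sigma_\ab$ are equal, and
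\begin{equation}\label{dmu}
\partial_3\mu_\ab(0)=\mathbf 1(\alpha=3)\,\partial_1\mu_0+O(\varepsilon),\qquad
\partial_4\mu_\ab(0)=\mathbf 1(\beta=4)\,\partial_2\mu_0+O(\varepsilon),
\end{equation}
with $|\partial_1\mu_0|\asymp|\partial_2\mu_0|\asymp1/\nu$. The three integers
\[
x_{12}+x_{34}-x_{14}-x_{32},\qquad x_{34}-x_{32},\qquad x_{34}-x_{14}
\]
are therefore $O(\varepsilon)$, and so they vanish. All the $x_\ab$ are thus equal, and one of them is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(i)]
Put $\mathcal K_\infty^\mp=\partial_3\partial_4\cP_0|_{j=0}$. By \eqref{KPd}, we must apply $\partial_3\partial_4$ to Proposition~\ref{wind} and sum over $k$. By Cauchy's estimate, the last error stays $O(\varepsilon e^{-(1+c_3)\nu n})$.

By \eqref{free}, the first and second $z$-derivatives of $\mu_\ab^0(p)$ are $O(\nu^{-1})$ and $O(\nu^{-3})$. The same then holds for $\mu_\ab(p)$. After decreasing $c_3$, \eqref{descent} shows that every term of $\mathcal R_k$ satisfies
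\[
N\re\mu_\ab^0(p)\ge(1+c_3)\nu+c(N-1)\nu+c\min(|p|^2/\nu,|p|).
\]
Hence $|\partial_3\partial_4\mathcal R_k|\le Cn\nu^{-2}(\nu/n)^{(d-1)/2}e^{-(1+c_3)\nu n}$. Since $\re\mu=\nu+O(\varepsilon)$, both errors are $O(\mathcal E_n)$, where
\[
\mathcal E_n:=\nu^{(d-5)/2}\,n^{(3-d)/2}\,|e^{-n\mu}|\,(n\nu)^{-1}.
\]
In particular $\mathcal K_n^+(\theta)=\mathcal K_\infty^++O(\mathcal E_n)$.

In the main term we use
\[
\partial_3\partial_4e^{-n\mu_\ab}=\big(n^2\partial_3\mu_\ab\,\partial_4\mu_\ab-n\,\partial_3\partial_4\mu_\ab\big)e^{-n\mu_\ab}.
\]
Propositions~\ref{laplace} and \ref{equal} then give
\begin{equation}\label{complex}
\mathcal K_n^-(\theta)=\mathcal K_\infty^-+2\pi^2\mathcal A\,n^{(3-d)/2}e^{-n\mu}\sum_k\cos\theta_k+O(\mathcal E_n),
\end{equation}
where, by \eqref{dmu},
\begin{align*}
\pi^2\mathcal A&:=\sum_{\ab\in\mathcal S}s_\ab\,\partial_3\mu_\ab(0)\,\partial_4\mu_\ab(0)\Big(\frac{\sigma_\ab}{2\pi}\Big)^{(d-1)/2}\\
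&\phantom{:}=\partial_1\mu_0\,\partial_2\mu_0\Big(\frac{\sinh\mu_0}{2\pi}\Big)^{(d-1)/2}(1+O(\varepsilon)).
\end{align*}
Differentiating $2\D(\cosh\mu_0-1)=(z_1-z_2)/(q_1-q_2)$ gives
\[
\partial_1\mu_0\,\partial_2\mu_0=\frac{1+O(\omega)}{4\D^2(4-E^2)\mu_0^2}.
\]
This is the stated value of $\mathcal A$, and $|\mathcal A|\asymp\nu^{(d-5)/2}$. The result follows from \eqref{ThetaK}, with $\Theta_\infty=\re(\mathcal K_\infty^--\mathcal K_\infty^+)/(2\pi^2)$.
\end{proof}

\subsection{The diffusion propagator and the sign changes}

\begin{proof}[Proof of Theorem~\ref{Th}(ii)]
Take the case $(-)$ with $\theta=0$ and $j=0$. Let $x=(r,x_\perp)$ with $r\ge3$, and let $\Pi_y$ be the projection on the block $y$. Replace the numerator of $Z$ by
\[
\det\begin{pmatrix}z_1-H^0&s'\Pi_x\\ s\Pi_0&z_2-H^0\end{pmatrix}.
\]
Then $\partial_s\partial_{s'}Z=-\mathbb E\Tr G_{0x}(z_1)G_{x0}(z_2)$ at $s=s'=0$. In \eqref{susy}, this adds $s$ to $Q_0^{43}$ and $s'$ to $Q_x^{34}$ inside the superdeterminants. We integrate by parts in $X^F$ and divide by the unperturbed $Z=1$. This gives
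\[
\frac1M\,\mathbb E\Tr G_{0x}(z_1)G_{x0}(z_2)=\frac{\mathbf E\,O_0O_x'\prod_y(1+f_y)}{\mathbf E\prod_y(1+f_y)},
\]
where $O_0=\sqrt M(JX^{34})_0$ and $O_x'=\sqrt M(JX^{43})_x$.

Treat $0$ and $x$ as compulsory vertices, with factors $O_0(1+f_0)$ and $O_x'(1+f_x)$. These satisfy \eqref{fbound} without the small factor. They differ from $(J\phi^{34})_0$ and $(J\phi^{43})_x$ by terms that satisfy \eqref{fbound} itself. By conservation of charge, both lie in the same polymer. The ratio is thus a sum over rooted clusters whose root contains both. By Proposition~\ref{expansion}, it converges as $n\to\infty$ to the corresponding sum on $\Z^d$. So $T(x)$ exists.

All simple cuts orthogonal to $e_1$ now lie between $0$ and $r$, and they are crossed in the channel $34$ or its reverse. Cutting at all of them produces a left end, a sequence of slabs as in Proposition~\ref{wind}, and a right end. The transverse Fourier transform of $T$ therefore satisfies
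\[
\sum_{r\ge3}\widehat T(r,p)\,t^r=B_{\rm irr}(t,p)+\frac{\mathsf c\,B_{\rm left}(t,p)\,B_{\rm right}(t,p)}{1-B_\infty(t,p)},
\]
where $B_{\rm irr}$ collects the clusters without a simple cut.

The count \eqref{width} applies to the three new series. By Proposition~\ref{expansion}, they are bounded by $\omega^{-C}$ for $|t|\le e^{1.5\nu}$, both for real $p$ and for complex $|p|\le c\nu$. They differ by $O(\varepsilon)$ from their values in the free theory, in which $f=0$ and the two sources are $(J\phi^{34})_0$ and $(J\phi^{43})_x$. In the free theory $T=JC_{34}J$ at these distances, so $\widehat T(r,p)=(m_1m_2)^2\mathsf c\,\zeta^r$.

Apply the residue theorem to the difference of the two generating functions, on the circles used in Proposition~\ref{wind}. Up to $O(\varepsilon e^{-(1+c_3)\nu r})$, we obtain
\[
\widehat T(r,p)=\begin{cases}g(p)\,e^{-r\mu_{34}(p)},&|p|\le c_2\nu,\\ (m_1m_2)^2\,\mathsf c\,\zeta^r,&|p|>c_2\nu,\end{cases}
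\]
where $g=(m_1m_2)^2\mathsf c+O(\varepsilon)$ is even and analytic. Now integrate over $p$. By \eqref{descent}, the second region gives $O(\nu^{-1}(\nu/r)^{(d-1)/2}e^{-(1+c_3)\nu r})$. The first is evaluated by Proposition~\ref{laplace}, with $r$ in place of $n$. Since $\mu_{34}(0)=\mu$ and $m_1m_2=1+O(\omega)$, this proves (ii) with $\mathcal B=g(0)(\sigma_{34}/2\pi)^{(d-1)/2}$.
\end{proof}

Let $D(E):=Y_0(E)-Y_{(\pi,\dots,\pi)}(E)$ be the difference between the densities of states with periodic and antiperiodic boundary conditions.

\begin{corollary}\label{alt}
Let $d\ge1$ and assume \eqref{hyp}. Each of the quantities $\Theta_n(0)-\Theta_\infty$ and $\langle D(E_1);D(E_2)\rangle$ has the following properties.

\noindent (i) For fixed $W,\eta,E_1,E_2$, it changes sign infinitely many times as $L\to\infty$.

\noindent (ii) Fix $W,L,\eta,E$, and let $\omega$ run over an interval $[\omega_1,\omega_2]$ on which \eqref{hyp} holds. If $\omega_2\ge C\omega_1$ and $\omega_1\ge CW^2/L^2$, it changes sign at least $c\sqrt{\omega_2}\,L/W$ times.
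\end{corollary}

\begin{proof}
We have $(LW)^d\langle D(E_1);D(E_2)\rangle=2\big(\Theta_n(0)-\Theta_n(\pi,\dots,\pi)\big)$. By Theorem~\ref{Th}, each quantity is a positive multiple of
\[
\cos\psi+O\Big(\omega+\frac1{n\sqrt\omega}\Big),\qquad \psi:=n\im\mu+\frac{5-d}2\arg\mu.
\]
Since $\im\mu\asymp\sqrt\omega$ is small and positive, (i) follows.

For (ii), let $g_n=\mathcal K_n^-(0)-\mathcal K_n^-(\pi,\dots,\pi)$, which is continuous in $\omega$. By \eqref{complex}, $g_{n+1}/g_n\to e^{-\mu}$ uniformly on $[\omega_1,\omega_2]$. So $\mu$, and with it $\psi$, is continuous in $\omega$. By \eqref{mu0}, $\psi(\omega_2)-\psi(\omega_1)\ge cn\sqrt{\omega_2}$. The sign alternates as $\psi$ first reaches successive multiples of $\pi$.
\end{proof}

\section*{Appendix}

We prove \eqref{susy}. The algebra is classical \cite{Ef}; the point to check is the contour.

Let $\Lambda=\diag(1,\mp1,1,1)$. For each $x$ and $1\le a\le M$, let $\Psi_{x,a}$ be a column with two complex and two Grassmann components, such that $\Psi_{x+ne_k,a}=g_k\Psi_{x,a}$. Put $\bar\Psi=\Psi^*\Lambda$ and $P_x=\sum_a\Psi_{x,a}\bar\Psi_{x,a}$. With a suitably normalised flat measure, the ratio of determinants in $Z$ is the convergent integral $\int{\rm d}\Psi\,e^{i\bar\Psi(z-H)\Psi}$. Averaging over the matrices $A_{x,v}$ gives
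\[
Z=\int{\rm d}\Psi\exp\sum_{x\in\T}\Big(i\Str zP_x-\frac1{2M}\Str P_x(SP)_x\Big).
\]
Completing the square, we have
\begin{equation}\label{HS}
e^{-\frac1{2M}\sum_x\Str P_x(SP)_x}=\int{\rm d}K\exp\sum_x\Big(-\frac M2\Str K_x(JK)_x+i\Str K_xP_x\Big),
\end{equation}
where $K^B$ is Hermitian and $K^F$ is anti-Hermitian. The determinants of $J$ from commuting and anticommuting entries cancel, so the normalisation does not depend on $\theta$.

Put $Q=z+K$. The shift of $Q^F$ to $Q_*^F+iX^F$ is a translation in a Gaussian integral. So is the shift of $Q^B$ in the case $(+)$. In the case $(-)$, use the Lipschitz homotopy
\[
Q_t^B=\Xi+i\big(t\,\Phi(\Xi)+(1-t)\im z^B\big),\qquad 0\le t\le1.
\]
The gradient terms have nonnegative real part for all $t$, since $\Phi$ is $1$-Lipschitz. By \eqref{BB},
\[
\re\Tr(Q_t^B-z^B)^2\ge\re\Tr(Q_1^B-z^B)^2\ge c\eta|\Xi|-C.
\]
Stokes' theorem therefore justifies the deformation in \eqref{HS} when the $P_x^B$ are arbitrary complex matrices of norm at most $c\eta M$.

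On the final contour,
\[
\im(\Lambda^BQ^B)=\begin{pmatrix}h_1+r&-iv\\ i\bar v&h_2+r\end{pmatrix}
\]
has positive trace and determinant $h_1h_2$. So it is at least $c/(1+|\Xi|)$. Hence $|e^{i\Tr Q^BP^B}|\le1$ on the convex cone $\{P^B:P^B\Lambda^B\ge0\}$, which contains the values we need. The deformed integral is thus holomorphic in the $c\eta M$-neighbourhood of this cone. By analytic continuation, \eqref{HS} holds there.

By the same lower bound, the $\Psi$-integral converges absolutely and grows at most polynomially in $\Xi$. We may therefore integrate over $\Psi$ first. Since $\Str Q_xP_x=\sum_a\bar\Psi_{x,a}Q_x\Psi_{x,a}$, this gives $\prod_x(\Sdet Q_x)^{-M}$. Finally,
\[
\sum_x\Str K_x(JK)_x=\sum_x\Big[\Str(Q_x-z)^2+\frac\D2\sum_{y\sim x}\Str(Q_x-Q_y)^2\Big],
\]
and \eqref{susy} follows.

\end{document}
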